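# Convergence and divergence of the boundary value method behind direct PinT algorithms for wave equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent direct parallel-in-time (PinT) algorithm diagonalizes the matrix $B$ of central differences closed by one BDF2 step. We ask whether the solution of its all-at-once system converges when no CFL condition is imposed. Consider $u''+\nu^2c(t)^2Au=f$, where $c$ is smooth and positive and $A$ is, for instance, a Dirichlet Laplacian on a bounded domain. We prove that the scheme converges for all $\nu>0$ and all smooth data if and only if $c$ is nonincreasing. The stability constant over $n$ steps is then $\mathcal O(n)$. Otherwise it is at least exponential in $n$, and the scheme fails for a dense $G_\delta$ set of $\nu$. If the odd derivatives of $c$ vanish at $t=0$, the set of failures nevertheless has Hausdorff dimension zero. We also study $B-\gamma\Delta t^2B^2$, which keeps the eigenvectors of $B$. For sufficiently large fixed $\gamma$, it gives second-order convergence to smooth solutions, without a CFL condition, for a class of nonautonomous semilinear wave-type equations of orders 1 to 3.

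## 1. Introduction

Direct PinT algorithms compute all time levels of an evolution problem together, by diagonalizing the time discretization. The idea is due to Maday and Rønquist [2], and [4] is a recent survey. Let $h=\Delta t=T/n$ and $t_j=jh$. For $u'+Au=f$, Zhong, Zhao and Shu [1] use the system $(B\otimes I_x+I_t\otimes A)\boldsymbol u=\boldsymbol b$ with

$$
B=\frac1h\mathcal B,\qquad
\mathcal B=\begin{bmatrix}
0&\frac12&&&\\
-\frac12&0&\frac12&&\\
&\ddots&\ddots&\ddots&\\
&&-\frac12&0&\frac12\\
&&\frac12&-2&\frac32
\end{bmatrix}.\tag{1.1}
$$

A factorization $B=VDV^{-1}$ splits this system into $n$ independent shifted problems. Equations of orders 2 and 3 lead to polynomials in $B$, and time-dependent Jacobians are handled by an outer iteration. The variant with a final backward Euler step was treated by Liu, Wang, Wu and Zhou [3].

The analysis in [1,3] concerns the diagonalization and the condition number of $V$. Here we ask whether the exact solution of the all-at-once system approximates the PDE. For wave equations this matters most when $h$ exceeds the CFL limit, since below that limit explicit time stepping is available.

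The discretization (1.1) is a boundary value method that goes back to Fox and Mitchell [5]. Axelsson and Verwer [6] proved second-order accuracy of the backward Euler variant for ordinary differential equations. Brugnano and Trigiante [7] analyzed the stability of such methods for linear systems with constant coefficients. We know of no convergence theory for (1.1) that covers arbitrarily high frequencies together with time-dependent coefficients. Our contributions are the following.

(I) For a wave equation with smooth positive speed $\nu c(t)$, we show that the scheme converges for every $\nu$ and all smooth data exactly when $c$ is nonincreasing. The stability constant is $\mathcal O(n)$ in that case and at least exponential otherwise.

(II) If $c$ increases somewhere, the scheme fails for a dense $G_\delta$ set of $\nu$. If the odd derivatives of $c$ vanish at $0$, it is still of second order for all $\nu$ outside a set of Hausdorff dimension zero.

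(III) Changing the eigenvalues $\lambda_j$ of $B$ to $\lambda_j-\gamma h^2\lambda_j^2$, with $\gamma$ large enough, removes the instability and leaves $V$ unchanged. For the semilinear problems of Section 2 with smooth solutions, the error is $\mathcal O(\gamma h^2)$ in the discrete $L^2(0,T)$ norm and at $t=T$, uniformly in the spatial mesh.

The reason for (I) is as follows. A discrete mode of frequency $\omega c(t)$ oscillates where $h\omega c(t)<1$ and is evanescent where $h\omega c(t)>1$. The first row of $B$ reflects it, and the last row absorbs it. If the speed increases, some modes are cut off from the last row by an evanescent interval, and they resonate.

Several ideas come from other settings. Vanishing group velocity is discussed in [9]. Trapping on nonuniform spatial grids, its absence on monotone grids, and its relative, the loss of uniform decay that numerical viscosity cures, appear in [10,11,12]. The energy (4.5) is a Turán-type form, as used for orthogonal polynomials in [13]. Statement (II) has analogues for the Dirichlet problem of the vibrating string [14] and in trapped scattering [15]. Instabilities of the implicit midpoint rule for highly oscillatory problems are studied in [8].

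Section 2 introduces the problems and the schemes. Section 3 analyzes the damped matrix and, as a corollary, the low frequencies of the original one. Section 4 proves (I) and (II). Section 5 gives examples, and Section 6 concludes.

## 2. The all-at-once systems

### 2.1. First-order problems

Consider, in $\mathbb R^m$ with the Euclidean norm $|\cdot|$,

$$
w'+JG(t)w=F(t,w),\qquad w(0)=w_0.\tag{2.1}
$$

We assume that, for some $\mu\ge1$,

$$
J^\top=-J,\qquad G^\top=G,\qquad \mu^{-1}I\le G(t)\le\mu I,\qquad |G'(t)|,\ |G''(t)|\le\mu.\tag{2.2}
$$

No bound on $m$ or $|J|$ is assumed.

For $\gamma\ge0$, put $B_\gamma=B-\gamma\mathcal B^2$. Let $\mathbf 1=(1,\dots,1)^\top$, so that $B\mathbf 1=e_1/(2h)$. The damped scheme is

$$
(B_\gamma\otimes I_x)(\boldsymbol w-\mathbf 1\otimes w_0)+\frac{\gamma h}{2}\,e_1\otimes w'(0)+\big(JG(t_j)w_j-F(t_j,w_j)\big)_{j=1}^n=0,\tag{2.3}
$$

where $w'(0)$ is obtained from (2.1). For $\gamma=0$ this is the scheme of [1]. Since $B_\gamma=V(D-\gamma h^2D^2)V^{-1}$, damping changes only the shifts and the right-hand side in the diagonalization solver.

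### 2.2. Second-order problems

Let $A(t)$ be symmetric positive definite, $\Lambda=A(0)^{1/2}$ and $a_1\in\mathbb R$. The equation $u''+a_1u'+A(t)u=f(t,u)$ has the form (2.1) with

$$
w=\begin{bmatrix}\Lambda u\\u'\end{bmatrix},\qquad
J=\begin{bmatrix}0&-\Lambda\\\Lambda&0\end{bmatrix},\qquad
G=\begin{bmatrix}\Lambda^{-1}A(t)\Lambda^{-1}&0\\0&I\end{bmatrix}.\tag{2.4}
$$

For Galerkin discretizations of $-\nabla\cdot(a(x,t)\nabla)$ with Dirichlet conditions and smooth positive $a$, the constant $\mu$ is independent of the mesh.

We study the undamped scheme on the model problem

$$
u''+\nu^2c(t)^2Au=f(t),\qquad u(0)=u_0,\quad u'(0)=v_0,\tag{2.5}
$$

in an infinite-dimensional real Hilbert space. Here $\nu>0$, and $c\in C^\infty[0,T]$ is positive. The self-adjoint operator $A$ has an orthonormal eigenbasis with

$$
A\varphi_k=\alpha_k^2\varphi_k,\qquad \alpha_k\ge ak^p\quad\text{for some }a,p>0.
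$$

The data are *smooth* if $u_0,v_0\in\operatorname{dom}A^l$ and $f\in C^l([0,T];\operatorname{dom}A^l)$ for every $l$. The solution then lies in the same spaces as $f$.

With $K=\operatorname{diag}(c(t_j)^2)$, the all-at-once system of [1] for (2.5) is

$$
(B^2\otimes I_x+\nu^2K\otimes A)\boldsymbol u=(f(t_j))_{j=1}^n+\frac{e_1\otimes v_0}{2h}-\frac{e_2\otimes u_0}{4h^2}.\tag{2.6}
$$

It results from the first-order scheme for $(u,u')$ by eliminating the second component.

### 2.3. Third-order problems

Consider $u'''+a_1u''+Au'+dAu=f$, with real $a_1,d$ and $A=\Lambda^2$ symmetric positive definite. This includes the linear part of Example 4 in [1]. Put $y=u'+du$. Then

$$
(\Lambda u)'=\Lambda y-d\Lambda u,\qquad y''+Ay=f+(d-a_1)(y'-dy+d^2u).
$$

Hence $w=(\Lambda u,\Lambda y,y')$ satisfies (2.1) with $G=I$. The linear part of $F$ is bounded in terms of $a_1$, $d$ and $|\Lambda^{-1}|$.

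## 3. Stability and convergence of the damped scheme

For a grid function $z=(z_1,\dots,z_n)$ we set $z_0=0$ and

$$
\|z\|^2=h\sum_{j=1}^n|z_j|^2,\qquad \|z\|_\infty=\max_j|z_j|,\qquad |z|_\partial=|z_n|+|z_{n-1}|+|z_{n-2}|.
$$

We omit Kronecker factors and write $G_j=G(t_j)$, and similarly for other coefficients. The matrix $\mathcal B$ has norm at most $4$ for both $\|\cdot\|$ and $\|\cdot\|_\infty$. Adding its last two rows gives

$$
(\mathcal Bz)_n+(\mathcal Bz)_{n-1}=2(z_n-z_{n-1}).\tag{3.1}
$$

Telescoping over the even and the odd indices, and linking them by (3.1), yields

$$
\|z\|_\infty\le C\|Bz\|.\tag{3.2}
$$

In this section, constants depend only on $\mu$ and $T$. We assume

$$
\gamma_0\le\gamma\le\sqrt n,\tag{3.3}
$$

where $\gamma_0=\gamma_0(\mu,T)\ge1$ is sufficiently large. Thus $\gamma^2h\le T$ and $\gamma h\le T/\gamma_0$.

**Lemma 3.1.** *Let $0\le l\le n-2$. Suppose that nonnegative numbers satisfy $\frac{11}4a_j\le a_{j+1}+a_{j-1}+d_j$ for $l<j<n$, and $a_n\le2a_{n-1}+d_n$. Then*

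$$
\sum_{j=l+1}^n2^{j-n}a_j\le C\Big(2^{l-n}a_l+\sum_{j=l+1}^n2^{j-n}d_j\Big).
$$

*Proof.* Let $S=\sum_{l<j<n}2^{j-n}a_j$. Summing the inequalities with weights $2^{j-n}$ gives

$$
\tfrac{11}4S\le\tfrac52S+\tfrac12a_n-a_{n-1}+2^{l+1-n}a_l+\sum_{l<j<n}2^{j-n}d_j.
$$

Now use $\frac12a_n-a_{n-1}\le\frac12d_n$ and $a_n\le4S+d_n$. ∎

The next lemma controls the last time levels uniformly in $J$.

**Lemma 3.2.** *Assume (2.2) and (3.3), and let $M=G^{-1}$. If $MB_\gamma y+Jy=g$, then*

$$
|y|_\partial^2+\gamma\|\mathcal By\|^2\le C\big(\|y\|^2+\|y\|\|g\|+h\|g\|^2\big).
$$

*Proof.* A constant congruence reduces the claim to the case $M_n=I$. Put $X=hJ$ and $E^2=\|y\|^2+h\|g\|^2$. The equation becomes

$$
(\mathcal By)_j+Xy_j=\rho_j:=hg_j+\gamma hM_j(\mathcal B^2y)_j+(I-M_j)(\mathcal By)_j.\tag{3.4}
$$

Since $\gamma^2h\le T$ and $|I-M_j|\le C(n-j)h$, we have $|\rho_j|\le C(1+n-j)E$. By (3.1),

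$$
y_n=Uy_{n-1}+\mathcal O(E),\qquad U=(2I+X)^{-1}(2I-X),
$$

and $U$ is orthogonal.

Split $y=y^++y^-$, where $y^+$ lies in the spectral subspace of $X^\top X$ for $[9/4,\infty)$ and $y^-$ in its orthogonal complement. Both subspaces are invariant under $X$ and $U$. Then

$$
3|y_j^+|\le|y_{j+1}^+|+|y_{j-1}^+|+2|\rho_j|\quad(j<n),\qquad |y_n^+|\le|y_{n-1}^+|+CE.
$$

Lemma 3.1 with $l=0$ gives $|y^+|_\partial\le CE$.

On the other subspace, the symmetric part of $U$ is $(4I-X^\top X)(4I+X^\top X)^{-1}\ge\frac7{25}I$. Also, (3.4) gives $|y^-|_\partial\le C(|y_{n-1}^-|+E)$. Consequently,

$$
C^{-1}|y|_\partial^2\le\langle y_n,y_{n-1}\rangle+CE^2.\tag{3.5}
$$

Now pair row $j$ of the original equation with $hy_j$ and sum over $1\le j\le n-1$. The term with $J$ vanishes. Summation by parts gives

$$
\sum_{j=1}^{n-1}\langle M_j(\mathcal By)_j,y_j\rangle=\tfrac12\langle y_n,y_{n-1}\rangle+\mathcal O(\|y\|^2)
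$$

and

$$
-\gamma h\sum_{j=1}^{n-1}\langle M_j(\mathcal B^2y)_j,y_j\rangle
=\frac{\gamma h}2\sum_{j=1}^{n-2}\langle(\mathcal By)_j,M_{j+1}y_{j+1}-M_{j-1}y_{j-1}\rangle+\mathcal O(\gamma h|y|_\partial^2).
$$

The last expression is at least $C^{-1}\gamma\|\mathcal By\|^2-C\gamma h(\|y\|^2+|y|_\partial^2)$. We combine these relations with (3.5) and absorb $C\gamma h|y|_\partial^2$ by taking $\gamma_0$ large. ∎

**Theorem 3.1.** *Assume (2.2) and (3.3). Let $R(t)$ be a matrix function whose norm and Lipschitz constant are at most $\mu$. Then $B_\gamma w+JGw+Rw=r$ has a unique solution, and*

$$
\|w\|+|w_n|\le C\|r\|.\tag{3.6}
$$

*Proof.* It suffices to prove the estimate.

**Step 1**: estimate the central differences. Put $z=Gw$, $y=\mathcal Bz$, $Q=\|z\|+\|r\|$ and $\varepsilon=\gamma^{-1/4}$. With $[\cdot,\cdot]$ denoting the commutator,

$$
\begin{aligned}
MB_\gamma z+Jz&=g:=r-RMz-[B,M]z+\gamma[\mathcal B^2,M]z,\\
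MB_\gamma y+Jy&=\mathcal Bg-[\mathcal B,M]B_\gamma z.
\end{aligned}\tag{3.7}
$$

Since $\|[\mathcal B,M]\|\le Ch$, both right-hand sides have norm at most $CQ$. Applying Lemma 3.2 first to $z$ and then to $y$, we get

$$
|z|_\partial\le CQ,\qquad\|y\|\le C\varepsilon^2Q,\qquad|y|_\partial\le C\varepsilon Q.\tag{3.8}
$$

**Step 2**: separate the smooth and the alternating parts. Fix $s=\pm1$. For a grid function $x$, define $x_j^s=x_{j+1}+sx_j$ for $0\le j<n$, and $x_{-1}^s=sx_0^s$. Then

$$
(\mathcal Bx)_j^s=\tfrac12(x_{j+1}^s-x_{j-1}^s),\qquad0\le j\le n-2.
$$

Write $\zeta=z^s$. We have $\zeta_0=z_1$ and

$$
\zeta_j=s\zeta_{j-1}+2y_j,\qquad1\le j\le n-1.\tag{3.9}
$$

For $1\le j\le n-1$, Taylor expansion of $[B,M]$ and the identity $\frac12(z_{j+1}+z_{j-1})=z_{j-1}+y_j$ give

$$
g_j=-R_jM_jz_j-M'(t_j)z_{j-1}+\tilde g_j,\qquad\|\tilde g\|\le\|r\|+C\varepsilon Q.
$$

Here and below, norms are taken over the relevant indices. Combining rows $j+1$ and $j$ of the first equation in (3.7), we obtain, for $0\le j\le n-2$,

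$$
M_j(B_\gamma z)_j^s+J\zeta_j=f_j:=g_j^s-(M_{j+1}-M_j)(B_\gamma z)_{j+1}.\tag{3.10}
$$

The last term has norm at most $C\|y\|$. Since $RM$ and $M'$ are Lipschitz, (3.8) and (3.9) show that

$$
|f_j|\le C_0|\zeta_j|+d_j,\qquad\|d\|\le C(\|r\|+\varepsilon Q).\tag{3.11}
$$

**Step 3**: use opposite weights for the two parts. Let $\theta_j=e^{-s\sigma t_j}$ and $W_j=\theta_jM_j$. We fix $\sigma=\sigma(\mu,T)$ so large that, whenever $\sigma h\le1$,

$$
\tfrac s2(W_j-W_{j+1})\ge(C_0+1)h\theta_jI.\tag{3.12}
$$

Pair (3.10) with $h\theta_j\zeta_j$ and sum over $0\le j\le n-2$. The term with $J$ vanishes again. The term with $B$ equals

$$
\tfrac12\langle W_{n-2}\zeta_{n-1},\zeta_{n-2}\rangle-\tfrac s2\langle M_0z_1,z_1\rangle+\tfrac12\sum_{j=0}^{n-3}\langle(W_j-W_{j+1})\zeta_{j+1},\zeta_j\rangle.
$$

By (3.8), (3.9) and (3.12), the last term here is at least $(C_0+1)h\sum_{j=0}^{n-2}\theta_j|\zeta_j|^2-C\varepsilon Q^2$.

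The first term equals $\frac s2\langle W_{n-2}\zeta_{n-1},\zeta_{n-1}-2y_{n-1}\rangle$, and it is at least $-C\varepsilon Q^2$. For $s=1$ this follows from positivity and (3.8). For $s=-1$ it follows from (3.8) and the identity $\zeta_{n-1}=\frac12(y_n+y_{n-1})$, which is (3.1).

The damping term is $-\frac{\gamma h}2\sum_{j=0}^{n-2}\langle y_{j+1}^s-y_{j-1}^s,W_j\zeta_j\rangle$. Summation by parts turns it into

$$
\gamma h\sum_{j=0}^{n-2}\langle W_jy_j^s,y_j^s\rangle+\gamma h\,\mathcal O\big(\|y\|\|z\|+|y|_\partial|z|_\partial+|y_1||z_1|\big).
$$

Since $\gamma h|y_1|\le C\|y\|$, this is at least $-C\varepsilon Q(Q+|z_1|)$. Together with (3.11), these bounds give

$$
h\sum_{j=0}^{n-2}\theta_j|z_j^s|^2-\tfrac s2\langle M_0z_1,z_1\rangle\le CQ\big(\|r\|+\varepsilon Q+\varepsilon|z_1|\big).
$$

Add the inequality for $s=1$ to twice the inequality for $s=-1$. By the parallelogram law,

$$
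\|z\|^2+|z_1|^2\le CQ\big(\|r\|+\varepsilon Q+\varepsilon|z_1|\big).
$$

For large $\gamma_0$ this implies $Q\le C\|r\|$. The bound for $w_n$ follows from (3.8). ∎

**Corollary 3.1.** *For $J,G,R$ as in Theorem 3.1, there are $\kappa>0$ and $n_0$, depending only on $\mu$ and $T$, such that (3.6) also holds for $\gamma=0$ when $h|J|\le\kappa$ and $n\ge n_0$.*

*Proof.* The undamped equation gives $\|\mathcal Bw\|\le h\|r\|+C(\kappa+h)\|w\|$. Apply Theorem 3.1 with $\gamma=\gamma_0$ and right-hand side $r-\gamma_0\mathcal B^2w$. For small $\kappa+h$, the additional term is absorbed. ∎

**Theorem 3.2.** *Assume (2.2) and (3.3). Let $w(t)$ solve (2.1), with its first three derivatives bounded by $\mu$. Suppose that $F_w$ is bounded by $\mu$ and is $\mu$-Lipschitz in $(t,w)$ on the tube $|w-w(t)|\le1$. Then there is $\delta=\delta(\mu,T)>0$ such that (2.3) has exactly one solution with $\max_j|w_j-w(t_j)|\le\delta$. It satisfies*

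$$
\Big(h\sum_{j=1}^n|w_j-w(t_j)|^2\Big)^{1/2}+|w_n-w(T)|\le C\gamma h^2.
$$

*Proof.* The first two terms of (2.3) equal

$$
B(\boldsymbol w-\mathbf 1w_0)-\gamma h^2B\big(B(\boldsymbol w-\mathbf 1w_0)-\mathbf 1w'(0)\big).
$$

For the exact grid values, $B(\boldsymbol w-\mathbf 1w_0)=(w'(t_j))_j+\mathcal O(h^2)$. Their residual $\tau$ therefore satisfies $\|\tau\|_\infty\le C\gamma h^2$.

Let $R(t)=-F_w(t,w(t))$ and $\mathcal L=B_\gamma+JG+R$. Theorem 3.1, with a larger $\mu$, gives $\|\mathcal L^{-1}\|\le C_*$. The error equation is $e=\mathcal L^{-1}(\mathcal N(e)-\tau)$, where $\mathcal N$ is the Taylor remainder of $F$.

Take $\delta=\min\{1,(2\mu C_*)^{-1}\}$. On the set $\|e\|_\infty\le\delta$, the right-hand side is Lipschitz with constant $1/2$ in $\|\cdot\|$, which proves uniqueness. On the ball $\|e\|\le2C_*\|\tau\|$ we have $\|e\|_\infty\le C\gamma h^{3/2}\le\delta$, so this ball is mapped into itself. Its fixed point is the required error, and (3.6) bounds $e_n$. ∎

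Every fixed $\gamma\ge\gamma_0$ thus gives second order. The choice $\gamma=\ln n$ requires no knowledge of $\gamma_0$ and gives $\mathcal O(h^2\ln n)$ for large $n$.

## 4. Convergence and divergence of the undamped scheme

We now study (2.6). Constants may depend on $c$ and $T$, and $n$ is sufficiently large. A mode of frequency $\omega=\nu\alpha_k$ has the matrix

$$
B^2+\omega^2K=h^{-2}P(h\omega),\qquad P(\xi):=\mathcal B^2+\xi^2K.
$$

Two frequency ranges are easy. For $\xi\ge\bar\xi:=5/\min c$, we have $\|P(\xi)^{-1}\|_\infty\le1$.

For small $\xi$, put $\bar\omega=\max\{1,\omega\}$ and $w=(\bar\omega u,Bu)$. The equation $(B^2+\omega^2K)u=g$ becomes

$$
Bw+JGw+Rw=(0,g).\tag{4.1}
$$

If $\omega\ge1$, we take $J=\omega\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, $G=\operatorname{diag}(c^2,1)$ and $R=0$. If $\omega<1$, we take $J=0$ and $G=I$, and put the coefficients into $R$. By Corollary 3.1 and (3.2), there is $\kappa\in(0,\bar\xi)$ such that

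$$
\|(B^2+\omega^2K)^{-1}\|_\infty\le C\qquad\text{for }h\omega\le\kappa.\tag{4.2}
$$

For the remaining range, we estimate approximate null vectors of $P(\xi)$ near $t=T$.

**Lemma 4.1.** *Let $\xi\in[\kappa,\bar\xi]$, and let $u\in\mathbb R^n$ satisfy $\|u\|_\infty=1$. Put $v=\mathcal Bu$, $\eta=\|P(\xi)u\|_\infty$ and $\varrho=\max_{n-3\le j\le n}(|u_j|+|v_j|)$. For every integer $N\ge1$ and all $n\ge n_0(N)$,*

$$
\varrho^2\le C_N\big(n\eta+n^{-N}+h|u_1v_1|\big).
$$

*If all odd derivatives of $c$ vanish at $0$, the last term can be omitted.*

*Proof.* Put $q(t)=\xi^2c(t)^2$. Both $\eta$ and $\|v\|_\infty$ are bounded. With $u_0=v_0=0$,

$$
u_{j+1}-u_{j-1}=2v_j,\qquad v_{j+1}-v_{j-1}=-2q_ju_j+\mathcal O(\eta),\qquad1\le j<n.\tag{4.3}
$$

Let $x=\xi c(T)$ and $z_j=v_j+\mathrm ixu_j$. Then $(\mathcal Bz)_j=\mathrm ixz_j+\mathcal O((n-j)h|z_j|+\eta)$ for all $j$. Using (3.1), and then the recurrence backwards, we find

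$$
z_n=\frac{2+\mathrm ix}{2-\mathrm ix}z_{n-1}+\mathcal O(h|z_{n-1}|+\eta),\qquad\varrho\le C(|z_{n-1}|+\eta).\tag{4.4}
$$

**Step 1**: the case $x\ge3/2$. Lemma 3.1 applies with $a_j=|z_j|$, $d_j=C\eta$ and $l=n-\lfloor\sqrt n\rfloor$. It gives $\varrho\le C(2^{-\sqrt n}+\eta)$, which suffices.

**Step 2**: construct an almost conserved flux. Extend $c$ to a smooth positive function near $[0,T]$. If its odd derivatives vanish at $0$, take the extension even near $0$. For a function $Y$, let

$$
\delta Y(t)=Y(t+\tfrac h2)-Y(t-\tfrac h2),\qquad SY(t)=Y(t+\tfrac h2)+Y(t-\tfrac h2).
$$

Put $a_j=u_ju_{j+1}$, $b_j=v_jv_{j+1}$ and $p_j=u_jv_j$. Up to errors $\mathcal O(\eta)$, (4.3) gives

$$
a_j-a_{j-1}=2p_j,\qquad b_j-b_{j-1}=-2q_jp_j,\qquad p_{j+1}-p_{j-1}=b_j+b_{j-1}-q_j(a_j+a_{j-1}).
$$

For bounded functions $X,Y$ and $Z=-\frac12\delta Y$, define

$$
\Phi_j=X(t_j+\tfrac h2)a_j+Y(t_j+\tfrac h2)b_j+Z(t_{j+1})p_j+Z(t_j)p_{j+1}.
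$$

Substitution gives, with coefficients evaluated at $t_j$,

$$
\Phi_j-\Phi_{j-1}=\tfrac12(\delta X+q\,\delta Y)(a_j+a_{j-1})+\big(SX-q\,SY-\tfrac12S\delta^2Y\big)p_j+\mathcal O(\eta).
$$

We choose $X=\sum_{i=0}^Nh^{2i}X_i$ and $Y=\sum_{i=0}^Nh^{2i}Y_i$, starting from $X_0=\sqrt q$ and $Y_0=1/\sqrt q$. By Taylor expansion, both coefficients above are $\mathcal O(h^{2N+2})$ provided that

$$
X_i'+qY_i'=\phi_i,\qquad X_i-qY_i=\chi_i,\qquad1\le i\le N.
$$

Here $\phi_i$ is a linear combination of odd-order derivatives of the earlier terms, and $\chi_i$ of even-order derivatives. The coefficients of these combinations are constants or constant multiples of $q$.

The two equations reduce to $2\sqrt q\,(\sqrt q\,Y_i)'=\phi_i-\chi_i'$, which we solve with $Y_i(0)=0$. All resulting functions are smooth, uniformly in $\xi\in[\kappa,\bar\xi]$. If $c$ is even near $0$, then so are all $X_i$ and $Y_i$, by induction.

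Since $\Phi_0=Z(0)u_1v_1$, we conclude that

$$
\Phi_{n-1}=Z(0)u_1v_1+\mathcal O(n\eta+n^{-N}).
$$

In general $Z=\mathcal O(h)$, and in the even case $Z(0)=0$.

**Step 3**: the case $x\le3/2$. Now $\operatorname{Re}\frac{2+\mathrm ix}{2-\mathrm ix}\ge\frac7{25}$, so (4.4) gives

$$
\Phi_{n-1}=x^{-1}\operatorname{Re}(z_n\bar z_{n-1})+\mathcal O(h\varrho^2)\ge C^{-1}\varrho^2-C\eta.
$$

Comparison with Step 2 completes the proof. ∎

Define the stability constant

$$
S_n=\sup_{\omega\ge0}\|(B^2+\omega^2K)^{-1}\|_\infty,
$$

with $S_n=\infty$ if one of these matrices is singular.

**Theorem 4.1.** *Let $c\in C^\infty[0,T]$ be positive.*

*(a) If $c$ is nonincreasing, then $S_n\le Cn$ for all large $n$.*

*(b) Otherwise there is $\beta>0$ such that $S_n\ge e^{\beta n}$ for all large $n$.*

*Proof.* (a) By (4.2) and the bound for $\xi\ge\bar\xi$, it suffices to show that $\eta\ge C^{-1}n^{-3}$ in Lemma 4.1. For $0\le j<n$, put

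$$
E_j=u_j^2+u_{j+1}^2+\frac{v_{j+1}^2}{q_j}+\frac{v_j^2}{q_{j+1}}+2(u_jv_{j+1}-v_ju_{j+1}).\tag{4.5}
$$

By (4.3) and the monotonicity of $c$,

$$
E_j-E_{j-1}=\Big(\frac1{q_{j+1}}-\frac1{q_{j-1}}\Big)v_j^2+\mathcal O(\eta)\ge-C\eta.
$$

Hence $E_j\le E_{n-1}+Cn\eta\le C(\varrho^2+n\eta)$. Since $E_0=u_1^2+v_1^2/q_0$, the same bound holds for $|u_1v_1|$. Lemma 4.1 with $N=3$ now gives

$$
\varrho^2+\max_jE_j\le C(n\eta+n^{-3}).\tag{4.6}
$$

Let $W=\sum_{j=0}^{n-1}(u_jv_{j+1}-v_ju_{j+1})$. We rearrange this sum in two ways and use (4.3). Up to errors $\mathcal O(\varrho^2+n\eta)$,

$$
W=-\frac12\sum_{j=1}^{n-1}(u_{j+1}-u_{j-1})^2\qquad\text{and}\qquad W=-\frac12\sum_{j=1}^{n-1}\frac{(v_{j+1}-v_{j-1})^2}{q_j}.
$$

Using each expression once in the sum of (4.5), we obtain

$$
\sum_{j=0}^{n-1}E_j=E_0+\frac12\sum_{j=1}^{n-1}\Big[(u_{j+1}+u_{j-1})^2+\frac{(v_{j+1}+v_{j-1})^2}{q_j}\Big]+\mathcal O(\varrho^2+n\eta).
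$$

Thus $\sum_j(u_{j+1}+u_{j-1})^2\le Cn(n\eta+n^{-3})$ by (4.6). By the Cauchy–Schwarz inequality,

$$
1=\|u\|_\infty\le\varrho+\sum_{j=1}^{n-1}|u_{j+1}+u_{j-1}|\le Cn(n\eta+n^{-3})^{1/2}.
$$

For large $n$ this proves $\eta\ge C^{-1}n^{-3}$.

(b) Choose $t_*\in(0,T)$ with $c(t_*)>c_*:=\min_{[0,t_*]}c$. Let $l$ be the largest even integer with $lh\le t_*$. On the indices $2,4,\dots,l$, consider the symmetric definite eigenproblem

$$
H\psi=\xi^2K\psi,\qquad H=\tfrac14\operatorname{tridiag}(-1,2,-1),\tag{4.7}
$$

with $K$ restricted to these indices. Extend an eigenvector by zero, and normalize it by $\|\psi\|_\infty=1$. From (1.1),

$$
P(\xi)\psi=P(\xi)^\top\psi=\tfrac14\psi_le_{l+2}.\tag{4.8}
$$

Let $\xi_n^2$ be the largest eigenvalue, with $\xi_n>0$. Since $H\le I$, we have $\xi_n\le1/c_*$. Test the Rayleigh quotient with alternating signs on $\lfloor\sqrt n\rfloor$ consecutive even nodes next to a minimizer of $c$ on $[0,t_*]$. This shows that $\xi_n\to1/c_*>1/c(t_*)$.

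Consequently, for some $\epsilon>0$ and all large $n$, we have $\xi_n^2c(t)^2\ge1+\epsilon$ on $[t_*-\epsilon,t_*]$. Equation (4.7) reads

$$
\psi_{j-2}+\psi_{j+2}=-\big(4\xi_n^2c(t_j)^2-2\big)\psi_j,\qquad\psi_{l+2}=0.
$$

Backward induction gives $|\psi_{j-2}|\ge(1+4\epsilon)|\psi_j|$ at the even nodes of that interval. Hence, for some $\beta>0$,

$$
|\psi_l|\le e^{-2\beta n}.\tag{4.9}
$$

By (4.8), $S_n\ge4h^2e^{2\beta n}\ge e^{\beta n}$ for large $n$. ∎

We call $\nu$ *regular* if (2.6) is nonsingular for all large $n$ and $\max_j|u_j-u(t_j)|=\mathcal O(h^2)$ for all smooth data.

**Lemma 4.2.** *Fix $\nu>0$. Suppose there is $L\ge1$ such that, for all large $n$, we have $\|P(h\nu\alpha_k)^{-1}\|_\infty\le n^L$ whenever $h\nu\alpha_k\in[\kappa,\bar\xi]$. Then $\nu$ is regular.*

*Proof.* Nonsingularity in the other two frequency ranges was shown above. Let $\omega=\nu\alpha_k$ and $U(t)=\langle u(t),\varphi_k\rangle$.

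If $h\omega\le\kappa$, the error $e$ in $(\bar\omega U,U')$ satisfies a system of the form (4.1), with a right-hand side $\tau=\mathcal O(h^2\bar\omega\|U\|_{C^4})$. Corollary 3.1 and (3.2) give $\|e\|_\infty\le C\|Be\|\le C\bar\omega\|\tau\|$.

If $h\omega\ge\kappa$, the error $e$ in $U$ satisfies $P(h\omega)e=\mathcal O(h^3\|U\|_{C^4})$, and $n\le T\omega/\kappa$.

In both cases the error in $U$ is at most $Ch^2\bar\omega^L\|U\|_{C^4}$. For smooth data, the numbers $\bar\omega^L\|U\|_{C^4}$ are square summable over $k$. ∎

**Theorem 4.2.** *Let $c$ and $A$ be as in (2.5).*

*(a) If $c$ is nonincreasing, every $\nu>0$ is regular.*

*(b) Otherwise there is a dense $G_\delta$ subset of $(0,\infty)$ with the following property. For each $\nu$ in it, either (2.6) is singular for infinitely many $n$, or some smooth data produce numerical solutions that are unbounded as $n\to\infty$. If $c(0)<\max c$, the set can be chosen so that these data are*

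$$
f=0,\qquad v_0=0,\qquad u_0=\sum_ke^{-\sqrt{\alpha_k}}\varphi_k.\tag{4.10}
$$

*(c) If all odd derivatives of $c$ vanish at $0$, the set of $\nu$ that are not regular has Hausdorff dimension zero.*

*Proof.* Part (a) follows from Theorem 4.1(a) and Lemma 4.2.

**Step 1**: construct the set in (b). Take $\xi_n$ and $\psi$ from the proof of Theorem 4.1(b), and let $\xi_\infty=\lim\xi_n$. For large $i$, define the open set

$$
O_i=\{\nu>0:\ |h\nu\alpha_k-\xi_n|<e^{-2\beta n}\text{ for some }n\ge i\text{ and some }k\}.
$$

Given $\nu>0$, put $n=\lfloor\nu T\alpha_k/\xi_\infty\rfloor$. For large $k$, the points $n\xi_n/(T\alpha_k)$ lie in $O_i$, and they tend to $\nu$. So $O_i$ is dense, and $\bigcap_iO_i$ is a dense $G_\delta$ set.

For $\nu$ in this intersection, (4.8) and (4.9) give infinitely many $n$, each with an index $k=k(n)$, such that

$$
\alpha_k\le Cn,\qquad\|P(h\nu\alpha_k)\psi\|_\infty+\|P(h\nu\alpha_k)^\top\psi\|_\infty\le Ce^{-2\beta n}.\tag{4.11}
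$$

Suppose that (2.6) is nonsingular for all large $n$. Suppose also that its solutions with zero initial data are bounded for every smooth $f$. The smooth forcing terms form a Fréchet space. By the Banach–Steinhaus theorem, there are $r$ and $C$, independent of $n$, such that the $k(n)$th component of the solution is bounded by $C\|f\|_{C^r([0,T];\operatorname{dom}A^r)}$.

Choose $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi(0)=1$, and take

$$
f(t)=h^{-2}\sum_j\big(P(h\nu\alpha_k)\psi\big)_j\,\chi\Big(\frac{t-t_j}h\Big)\varphi_k.
$$

The numerical solution is $\psi\otimes\varphi_k$. Hence $1\le Cn^{3r+2}e^{-2\beta n}$ for infinitely many $n$, a contradiction.

**Step 2**: treat the data (4.10). If $c(0)<\max c$, choose $t_*\in(0,T)$ with $c(t_*)>c(0)$. For the matrices in (4.7), consider the spectral measure of $K^{-1/2}HK^{-1/2}$ at the first coordinate vector. Each moment involves only finitely many entries. The moments therefore converge to those for the constant coefficient $c(0)$, that is, to those of the semicircle law on $[0,c(0)^{-2}]$.

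The supports are uniformly bounded, so the measures converge weakly. Neighborhoods of $c(0)^{-2}$ that shrink slowly enough thus have mass at least $1/n$. Hence there are eigenvalues $\xi_n^2\to c(0)^{-2}$ of mass at least $n^{-2}$. Their normalized eigenvectors satisfy $|\psi_2|\ge1/(Cn)$.

The proof of (4.9) used only $\lim\xi_n>1/c(t_*)$. We may therefore repeat Step 1 up to (4.11) with these eigenpairs. For the data (4.10), the $k$th component $u$ of the numerical solution satisfies $P(h\nu\alpha_k)u=-\frac14e^{-\sqrt{\alpha_k}}e_2$. Pairing with $\psi$ gives

$$
\tfrac14e^{-\sqrt{\alpha_k}}|\psi_2|\le Cne^{-2\beta n}\|u\|_\infty.
$$

Since $\alpha_k\le Cn$, we get $\|u\|_\infty\ge e^{\beta n}$ for infinitely many $n$. This proves (b).

**Step 3**: prove (c). Let $\mathcal B_0=\operatorname{tridiag}(-\frac12,0,\frac12)$. Let $\Sigma_n$ be the set of nonnegative square roots of the eigenvalues of the symmetric positive semidefinite matrix $-K^{-1/2}\mathcal B_0^2K^{-1/2}$. It has at most $n$ points.

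Fix $N$. Suppose that $\xi\in[\kappa,\bar\xi]$, $\|u\|_\infty=1$ and $\|P(\xi)u\|_\infty\le n^{-2N-3}$. Lemma 4.1, with $2N+2$ in place of $N$, gives $\varrho\le Cn^{-N-1}$. Only the last four columns of $\mathcal B^2-\mathcal B_0^2$ are nonzero, so

$$
\|(\mathcal B_0^2+\xi^2K)u\|_\infty\le Cn^{-N-1}.
$$

By symmetry and $\xi\ge\kappa$, this implies $\operatorname{dist}(\xi,\Sigma_n)\le Cn^{-N-1/2}\le n^{-N}$ for large $n$.

Now let $\nu$ lie in a compact interval $I\subset(0,\infty)$ and not be regular. By Lemma 4.2, for infinitely many $n$ there is $k$ with

$$
h\nu\alpha_k\in[\kappa,\bar\xi],\qquad\operatorname{dist}(h\nu\alpha_k,\Sigma_n)\le n^{-N}.
$$

For each $n$, at most $Cn^{1/p}$ indices $k$ can occur, and they satisfy $h\alpha_k\ge\kappa/\max I$. These values of $\nu$ are therefore covered by $Cn^{1+1/p}$ intervals of length $Cn^{-N}$.

The series $\sum_nn^{1+1/p-Nd}$ converges for $d>(2+1/p)/N$. Hence the nonregular points of $I$ have Hausdorff dimension at most $(2+1/p)/N$. Since $N$ and $I$ are arbitrary, (c) follows. ∎

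## 5. Examples

The following examples are consequences of the theorems. No numerical experiments are reported.

**Example 1.** Consider $u_{tt}=\nu^2c(t)^2u_{xx}+f$ on $(0,\pi)\times(0,1)$ with Dirichlet conditions. For $c(t)=2-t^2$, the scheme (2.6) is of second order for every $\nu$ and all smooth data. For $c(t)=1+t^2$, this holds for almost every $\nu$. Yet for a dense $G_\delta$ set of $\nu$, either the system is singular infinitely often, or the data (4.10) give exponential growth along a subsequence. With a large fixed $\gamma$, the damped scheme is of second order for both speeds and every $\nu$, uniformly over all Fourier truncations.

**Example 2.** The same matrices arise in autonomous nonlinear problems. Let $\alpha_1=1$. The Kirchhoff equation $u''+(1+|A^{1/2}u|^2)Au=0$ has a solution $u=y(t)\varphi_1$ with $y(0)=0$ and $y'(0)=1$. At its grid values, the Jacobian of the all-at-once system contains the blocks $B^2+\alpha_k^2K$ for $k\ge2$, with $c^2=1+y^2$. This speed increases initially. By Theorem 4.1(b), the inverses of these blocks admit no subexponential bound that is uniform in the higher frequencies.

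## 6. Conclusions

For the wave equation (2.5), the time discretization of [1] converges without a CFL condition, for all $\nu$ and all smooth data, exactly when the speed never increases. The failure belongs to the discretization, so it also occurs in exact arithmetic. For the class (2.1)–(2.2), a sufficiently large damping of the eigenvalues removes it and keeps the eigenvector matrix.

Three points are not settled here. We do not know whether Theorem 4.2(c) holds without its hypothesis at $t=0$. The threshold $\gamma_0$ is independent of the spatial mesh, but we have not optimized it. Finally, the convergence of the outer iteration used in [1] for nonlinear or nonautonomous systems is a separate question.
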